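# CAN PRIVATE WEIGHT AVERAGING WITH A CONSTANT LEARNING RATE REACH THE OPTIMUM BEYOND QUADRATICS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Indri, Drucks and Gärtner proved that differentially private stochastic weight averaging (DP-SWA) with a constant learning rate converges to the optimum of strongly convex quadratics. We prove a converse. Consider full-batch DP-SWA with inactive clipping on an $L$-smooth, strongly convex function $f$, and fix any learning rate $\alpha\le 1/L$, noise scale $\sigma>0$ and cycle length. If DP-SWA converges to the optimum of every linear perturbation of $f$, then $f$ is quadratic. If $f$ is analytic and not quadratic, DP-SWA misses the optimum for almost every perturbation. We also determine, for each individual $f$, the largest bias over these perturbations. Up to a logarithm and constants depending on the dimension and condition number, it is the second modulus of smoothness of $\nabla f/L$ at radius $\sigma\sqrt{\alpha/L}$. The logarithm is necessary in dimension at least two. For each fixed non-quadratic $f$ this bias is $\Omega(\min\{\alpha\sigma^2,1\})$, which is tight for regularized logistic regression. The qualitative converse extends to non-convex, smooth, Lipschitz losses with weight decay, even if only a stationary point is required.

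## 1 INTRODUCTION

With a constant learning rate, the Gaussian noise of DP-SGD (Abadi et al., 2016) keeps the iterates from settling at the optimum. Indri et al. (2023) showed that averaging removes this error floor for quadratic objectives. For a per-step privacy budget $\epsilon$ and cycle length $c$, their bound on the squared error of DP-SWA decays as $1/T$. They also observed gains from averaging for logistic regression and neural networks, and called for a better theory of non-convex objectives and cycle lengths. Averaged constant-step SGD is known to be biased on some non-quadratic objectives (Dieuleveut et al., 2020; Zhang et al., 2024). Those results are expansions for a vanishing learning rate. They do not say which objectives retain the guarantee of Indri et al. at a given learning rate, or how large the error must be on the others.

We answer both questions for full-batch gradients, inactive clipping and $\alpha\le1/L$. Among smooth, strongly convex functions, the quadratics form the largest class that is closed under adding linear functions and on which DP-SWA converges to the optimum. For every other function, we bound the largest bias over linear perturbations from above and below by the same explicit modulus, up to a logarithm. Both bounds are attained in dimension at least two. For non-convex, smooth, Lipschitz losses with weight decay, DP-SWA reaches a stationary point for every center of the decay only if the loss is affine. All results hold for every cycle length.

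## 2 PRELIMINARIES

This section describes the algorithm and the quantities that we compare.

**Tilted objectives** Let $\mathcal F_{\mu,L}$ be the set of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, where $\mu>0$. The *tilt* of a function $f$ by $v\in\mathbb R^d$ is
$$f_v(\theta)=f(\theta)-\langle v,\theta\rangle .$$
For $f\in\mathcal F_{\mu,L}$ we write $\theta_v^*$ for its minimizer. If $f=\ell+\frac\lambda2\|\cdot\|^2$, tilting keeps the loss $\ell$ and the data fixed, and moves the center of the weight decay to $v/\lambda$. Tilts of quadratics are quadratics, so the guarantee of Indri et al. covers all of them. A converse cannot concern a single tilt, since symmetry makes DP-SWA unbiased on every even $f\in\mathcal F_{\mu,L}$.

**DP-SWA** Starting from a fixed $\theta_0$, the iterates are
$$\theta_{t+1}=\theta_t-\alpha\big(\nabla f_v(\theta_t)+b_t\big),\qquad b_t\sim\mathcal N(0,\sigma^2I)\ \text{ independent}.\tag{1}$$
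**Throughout, $0<\alpha\le1/L$ and $\sigma>0$.** The output $\bar\theta_T$ is the mean of every $c$-th iterate up to time $T$, after a warm-up of any fixed length.

As in Indri et al., clipping is inactive and $\sigma^2=2\log(1.25/\delta)/\epsilon^2$ is set by a per-step budget, so it does not depend on $T$. Exact gradients satisfy their assumptions on the gradient samples. Our lower bounds therefore constrain any extension of their theorem.

**Bias and modulus of smoothness** For all objectives considered below, (1) has a unique stationary law $\pi_v$, and $\bar\theta_T$ converges in mean square to its mean $m(v)$ (Lemma 1). This limit does not depend on $c$, $\theta_0$ or the warm-up. For $f\in\mathcal F_{\mu,L}$ define
$$B=\sup_v\|m(v)-\theta_v^*\|,\qquad\text{so that}\qquad B^2=\sup_v\lim_{T\to\infty}\mathbb E\|\bar\theta_T-\theta^*_v\|^2 .$$
Write $\delta_h^2\phi(x)=\phi(x+h)+\phi(x-h)-2\phi(x)$. The *second modulus of smoothness* of the gradient is
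$$\omega_f(r)=\sup_{x\in\mathbb R^d,\ \|h\|\le r}\|\delta_h^2\nabla f(x)\|\le 2Lr .$$
The identity $\delta^2_{nh}\phi(x)=\sum_{|j|<n}(n-|j|)\,\delta_h^2\phi(x+jh)$ gives
$$\omega_f(tr)\le(1+t)^2\omega_f(r)\qquad(t,r>0).\tag{2}$$
Hence $\omega_f(r)>0$ for every $r>0$ unless $f$ is quadratic.

## 3 LOWER BOUNDS FOR CONVEX AND NON-CONVEX OBJECTIVE FUNCTIONS

We (i) characterize the strongly convex objectives without bias, (ii) determine the size of the bias on the others, and (iii) extend the characterization to non-convex losses.

**Strongly convex objective functions** The first result uses a single, arbitrary choice of the hyperparameters.

**Theorem 1** *Let $f\in\mathcal F_{\mu,L}$ and fix $\alpha$, $\sigma$ and $c$. Then $\mathbb E\|\bar\theta_T-\theta_v^*\|^2\to0$ for every $v$ if and only if $f$ is quadratic. If $f$ is real analytic and not quadratic, then $\lim_T\mathbb E\|\bar\theta_T-\theta_v^*\|^2>0$ for Lebesgue-almost every $v$.*

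The proof is in Appendix A.3. The "if" direction is known (Polyak & Juditsky, 1992; Bach & Moulines, 2013; Indri et al., 2023). The closest result in the other direction is due to Dieuleveut et al. (2020). For five times differentiable objectives, they expand the bias as a multiple of $\alpha$ plus $\mathcal O(\alpha^2)$. This proves non-convergence when the leading coefficient is nonzero and $\alpha$ lies below a threshold that depends on the instance. Theorem 1 needs neither condition, and its first assertion needs only a Lipschitz gradient.

The proof studies an auxiliary chain that jumps from a point $x$ to a stationary sample of the run whose optimum is $x$. If there is no bias, then the matrix $(\nabla^2f)^{-1}-\frac\alpha2I$ and its inverse are both submartingales along this chain. A coupling shows that their limits are deterministic, which forces the Hessian to be constant.

**Size of the bias** Let $s=\sigma\sqrt{\alpha/L}$. This is the scale of the fluctuations of the last iterate, whose limiting mean squared error lies between $ds^2/2$ and $ds^2L/\mu$ (Lemma 2).

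**Theorem 2** *There is a constant $C$, depending only on $d$ and $L/\mu$, such that for every non-quadratic $f\in\mathcal F_{\mu,L}$ and all $\alpha,\sigma$,*
$$\frac1C\cdot\frac{\omega_f(s)}{\log\big(e+Ls/\omega_f(s)\big)}\ \le\ LB\ \le\ C\,\omega_f(s).$$

**Theorem 3** *For every non-quadratic $f\in\mathcal F_{\mu,L}$ there is $\kappa>0$, independent of $\alpha$ and $\sigma$, such that $B\ge\kappa\min\{\alpha\sigma^2,1\}$.*

Both are proved in Appendix B. The upper bound is a routine coupling argument. It is in the spirit of Yang et al. (2019, Theorem 2), who bound the error floor of low-precision SWA using a Lipschitz constant of the Hessian. Zhang et al. (2024) obtain a bias of order $\sqrt\alpha$ as $\alpha\to0$ when the drift has a kink at the solution. The orders $\alpha$ and $\sqrt\alpha$ in earlier work correspond to $\omega_f(s)\asymp s^2$ and $\omega_f(s)\asymp s$. We know of no earlier lower bound that holds for every objective in $\mathcal F_{\mu,L}$ and every $\alpha\le 1/L$.

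Theorem 2 also says exactly when averaging helps by more than a constant factor. As $s\to0$, the ratio of $B^2$ to the error floor of the last iterate tends to zero if and only if $\omega_f(s)=o(s)$.

**Non-convex objective functions** Here it is natural to ask only for a stationary point. Even this fails.

**Theorem 4** *Let $f=\ell+\frac\lambda2\|\cdot\|^2$, where $\lambda>0$, $\nabla\ell$ is bounded and $\nabla f$ is $L$-Lipschitz. The loss $\ell$ need not be convex. Fix $\alpha$, $\sigma$ and $c$. The limit $m(v)$ of DP-SWA is a stationary point of $f_v$ for every $v$ if and only if $\ell$ is affine. If $\ell$ is real analytic and not affine, then $\nabla f_v(m(v))\ne0$ for almost every $v$.*

The proof, in Appendix A.4, is a reduction to Theorem 1.

## 4 EXAMPLES

**Logistic regression** Take any dataset with labels $y_i=\pm1$ and at least one nonzero feature vector. For $\lambda>0$, let
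$$f(\theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_i\langle x_i,\theta\rangle}\big)+\frac\lambda2\|\theta\|^2 .$$
Clipping the per-example loss gradients at $\max_i\|x_i\|$ has no effect, so (1) is exactly the full-batch private algorithm. The function $f$ is analytic and not quadratic. By Theorem 1, DP-SWA converges to a wrong point for almost every center of the weight decay.

The Hessian is Lipschitz and the loss gradient is bounded, so $\omega_f(s)=\mathcal O(\min\{s^2,1\})$. Theorems 2 and 3 give
$$\sup_v\lim_{T\to\infty}\mathbb E\|\bar\theta_T-\theta_v^*\|^2=\Theta\left(\min\left\{\frac{\alpha^2\log^2(1.25/\delta)}{\epsilon^4},\,1\right\}\right),$$
with constants independent of $\alpha,\epsilon,\delta$ and $c$. For small $\alpha\sigma^2$, averaging thus lowers the error floor from order $\alpha\sigma^2$ to order $(\alpha\sigma^2)^2$, and no further in the worst case over $v$. In particular, Theorem 3 is tight.

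**Extremal objective functions** Neither side of Theorem 2 can be improved in general.

**Proposition 5** *Let $d\ge2$ and $\mu<L$, and fix $\alpha,\sigma$. There are two sequences of non-quadratic functions in $\mathcal F_{\mu,L}$, both with $\omega_f(s)\to0$, such that $LB\asymp\omega_f(s)$ along the first and $LB\asymp\omega_f(s)/\log(e+Ls/\omega_f(s))$ along the second. The implied constants depend only on $d$ and $L/\mu$.*

The second sequence is built from a harmonic cubic, whose gradient is unchanged by isotropic Gaussian smoothing. See Appendix C.

## 5 CONCLUSION

Among smooth, strongly convex objectives, **only quadratics let full-batch, unclipped DP-SWA with a constant learning rate $\alpha\le1/L$ converge to the optimum of every tilt**. On the other objectives, the second modulus of smoothness of the gradient determines the largest bias up to a logarithm. The constants in our lower bounds come from compactness and are not explicit. The results concern $T\to\infty$ with $\alpha$ and $\sigma$ fixed, as in the theorem of Indri et al. They do not cover decaying learning rates, a fixed total privacy budget, or the interaction of the bias with minibatch noise and active clipping.

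## A ADDITIONAL PRELIMINARIES AND PROOFS OF THEOREMS 1 AND 4

We write $g=\nabla f$, and $\xi,\xi_t$ for independent standard Gaussian vectors. For a random vector, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. We use two standard inequalities for probability densities (Tsybakov, 2009, Section 2.4):
$$\int\min(p,p')\ge\tfrac12e^{-\mathrm{KL}(p'\|p)},\qquad\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p'\|p).\tag{3}$$

### A.1 THE LIMIT OF DP-SWA

**Lemma 1** *Let $f$ be as in Theorem 1 or Theorem 4. Then (1) has a unique stationary law $\pi_v$, with $\int g\,d\pi_v=v$, and $\bar\theta_T\to m(v)$ in mean square. The map $m$ is real analytic and globally Lipschitz.*

*Proof.* This is a standard perturbation argument. Let $F(x)=x-\alpha(g(x)-v)$. Put $x_v=\theta_v^*$ in the setting of Theorem 1 and $x_v=v/\lambda$ in that of Theorem 4, where necessarily $\lambda\le L$. In both cases
$$\|F(x)-x_v\|\le q\|x-x_v\|+M,$$
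with $q\in(0,1)$ and $M$ independent of $v$.

Thus the transition operator $S_0$ and the function $V=\|\cdot-x_v\|$ satisfy $S_0V\le qV+M+\alpha\sigma\sqrt d$. On each sublevel set of $V$, the Gaussian transition laws dominate a common measure whose mass is bounded below independently of $v$. Under these drift and minorization conditions, Harris' theorem (Hairer & Mattingly, 2011) gives a unique stationary law, with $\int V\,d\pi_v\le M_1$ and
$$\|S_0^n-\Pi\|\le M_1\gamma^n .$$
Here $\Pi\phi=\int\phi\,d\pi_v$, and operators act on Borel functions with the norm $\sup|\phi|/(1+V)$. The constants $M_1$ and $\gamma<1$ depend only on the two conditions, so they do not depend on $v$.

The iterates have bounded second moments. Hence $\mathbb E\langle\theta_t-m(v),\theta_{t+n}-m(v)\rangle=\mathcal O(\gamma^n)$ uniformly in $t$, and $\bar\theta_T\to m(v)$ in mean square. Taking stationary expectations in (1) gives $\int g\,d\pi_v=v$.

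The transition operator for the tilt $v+z$ is
$$S_z\phi(x)=\mathbb E\Big[\phi(F(x)+\alpha\sigma\xi)\exp\big(z^\top\xi/\sigma-z^\top z/(2\sigma^2)\big)\Big].$$
The exponential is an entire $L^2$-valued function of $z\in\mathbb C^d$. By Cauchy–Schwarz, $S_z$ is an entire operator-valued function, bounded on $\|z\|\le1$ uniformly in $v$.

Let $\mathcal R=\sum_{n\ge0}(S_0^n-\Pi)$, so that $(I-S_0)\mathcal R=I-\Pi$. For real $z$, stationarity gives $\pi_{v+z}(S_z-S_0)\mathcal R=\pi_{v+z}-\pi_v$. For small $z$, therefore,
$$\pi_{v+z}=\pi_v\big(I-(S_z-S_0)\mathcal R\big)^{-1}.$$
Apply this to the coordinates of $x-x_v$. It follows that $m(v+z)-x_v$ extends to a bounded holomorphic function on a complex ball, with radius and bound independent of $v$. Cauchy's estimate then bounds the derivative of $m$ uniformly. ∎

### A.2 NORMALIZATION AND COUPLINGS

For $f\in\mathcal F_{\mu,L}$, replace $\theta$ by $\theta/s$, $f$ by $f(s\,\cdot)/(Ls^2)$, $v$ by $v/(Ls)$, $\alpha$ by $\alpha L$ and $\mu$ by $\mu/L$. This replaces $B$ by $B/s$ and $\omega_f(r)$ by $\omega_f(rs)/(Ls)$. The recursion becomes
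$$X_{t+1}=X_t-\alpha(g(X_t)-v)+\sqrt\alpha\,\xi_t,\qquad f\in\mathcal F_{\mu,1},\quad0<\alpha\le1.\tag{4}$$
Except in Appendix A.4, we work with (4) from now on. We write $\omega=\omega_f(1)\le2$. The letter $C$ denotes constants depending only on $d$ and $\mu$.

The map $x\mapsto x-\alpha g(x)$ is $(1-\alpha\mu)$-Lipschitz. Starting (4) at time $-n$ and letting $n\to\infty$ therefore gives, as an $L^4$ limit, a stationary solution that is a function of the past noise. Solutions driven by the same noise are jointly stationary.

**Lemma 2** *(a) If $X\sim\pi_v$, then $d/2\le\mathbb E\|X-\theta_v^*\|^2\le d/\mu$ and $\mathbb E\|X-\theta_v^*\|^4\le C$.*

*(b) Let $a,a'$ be gradients of functions in $\mathcal F_{\mu,1}$. Let $X,X'$ be the stationary solutions of (4) with $a,a'$ in place of $g-v$ and the same noise, and let $\pi,\pi'$ be their marginals. With $\beta=\|a-a'\|_{L^2(\pi')}$,*
$$\|X_0-X_0'\|_2\le\beta/\mu,\qquad\mathrm{KL}(\pi'\|\pi)\le9\beta^2/\mu^2 .$$

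*Proof.* (a) Write $X_1-\theta_v^*=U+\sqrt\alpha\,\xi_0$, where
$$(1-\alpha)\|X_0-\theta_v^*\|\le\|U\|\le(1-\alpha\mu)\|X_0-\theta_v^*\|.$$
The second moment of $U+\sqrt\alpha\,\xi_0$ is $\mathbb E\|U\|^2+\alpha d$. Its fourth moment is $\mathbb E\|U\|^4+\alpha(2d+4)\mathbb E\|U\|^2+\alpha^2d(d+2)$. Stationarity gives the claims.

(b) The first bound follows from $\|X_1-X_1'\|_2\le(1-\alpha\mu)\|X_0-X_0'\|_2+\alpha\beta$ and stationarity.

For the second, we use coupling by change of measure (Arnaudon et al., 2006; Altschuler & Chewi, 2023). Let $k=\lceil1/\alpha\rceil$, so that $1\le k\alpha\le2$. Put $Y_t=X_t'+(1-t/k)(X_0-X_0')$. Then $Y_0=X_0$, $Y_k=X_k'$, and
$$Y_{t+1}=Y_t-\alpha a(Y_t)+\sqrt\alpha\,(\xi_t+\sqrt\alpha\,u_t),\qquad u_t=a(Y_t)-a'(X_t')-\frac{X_0-X_0'}{k\alpha}.$$
We have $\|u_t\|_2\le3\beta/\mu$. Given $(X_0,X_0')$, the shift $u_t$ is determined by the earlier shifted noises.

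By the chain rule, the law of $(X_0,X'_0)$ and the $k$ shifted noises has divergence $\frac\alpha2\sum_{t<k}\|u_t\|_2^2\le9\beta^2/\mu^2$ from the unshifted law. Running the recursion with drift $a$ from $X_0$ maps these two laws to $\pi'$ and $\pi$. Data processing finishes the proof. ∎

Let $X^v$ be the stationary solution for the tilt $v$, with the same noise for all tilts. Put $U=X_0^{v'}-X_0^v$ and $V=g(X_0^{v'})-g(X_0^v)$. Lemmas 1 and 2 give
$$\mathbb EV=v'-v,\qquad\|U\|_2\le\frac{\|v'-v\|}{\mu},\qquad\mathrm{KL}(\pi_{v'}\|\pi_v)\le\frac{9\|v'-v\|^2}{\mu^2}.\tag{5}$$
After one step, $U$ becomes $U-\alpha(V-\mathbb EV)$, which has the same second moment. Expanding the square yields
$$\mathbb E\Big[\langle U,V\rangle-\frac\alpha2\|V\|^2\Big]=\langle\mathbb EU,\mathbb EV\rangle-\frac\alpha2\|\mathbb EV\|^2 .\tag{6}$$

**The case $\alpha=0$** To obtain constants that are uniform in $\alpha$, we also need the limiting diffusion. For $\alpha=0$, let $X^v$ be the stationary solution of $dX=-(g(X)-v)\,dt+dW$, driven by a common two-sided Brownian motion. Its marginal is $\pi_v\propto e^{-2f_v}$, whose mean $m(v)$ is analytic in $v$.

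Both (5) and (6) remain true. Integration by parts gives $\int g\,d\pi_v=v$. The difference of two solutions satisfies $\dot U=-(V-\mathbb EV)$, so stationarity of $\mathbb E\|U\|^2$ gives (6). Together with $\langle U,V\rangle\ge\mu\|U\|^2$, this bounds $\|U\|_2$. Finally, the two divergences between $\pi_v$ and $\pi_{v'}$ sum to $2\langle v'-v,\mathbb EU\rangle\le2\|v'-v\|^2/\mu$.

### A.3 PROOF OF THEOREM 1

If $g$ is affine, then $g(m(v))=\int g\,d\pi_v=v$, so $m(v)=\theta_v^*$. We prove the converse for all $\alpha\in[0,1]$, including zero.

Assume $m=g^{-1}$. Then $m$ is smooth and $\|m(v)-m(v')\|\ge\|v-v'\|$, so $g$ is smooth by the inverse function theorem. Define
$$H=\nabla^2f,\qquad K=H^{-1}-\frac\alpha2I,\qquad P(x,\cdot)=\pi_{g(x)} .$$
Then $\frac12I\preceq K\preceq\frac1\mu I$, and $P$ is a Markov kernel whose mean from $x$ is $x$.

*Step 1: $K\preceq PK$ and $K^{-1}\preceq P(K^{-1})$.* The algebra here is that of the Voigt–Reuss bounds for composite materials (Hill, 1963). For $\alpha=0$ it amounts to the Brascamp–Lieb and Cramér–Rao inequalities.

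Fix $x,u\in\mathbb R^d$ and $\tau>0$, and take $v=g(x)$ and $v'=v+\tau u$. Let $H_\tau$ be the average of $H$ over the segment from $X_0^v$ to $X_0^{v'}$, so that $V=H_\tau U$. Put
$$K_\tau=H_\tau^{-1}-\frac\alpha2I,\qquad w=\frac V\tau,\qquad p_\tau=\frac{m(v')-m(v)}\tau-\frac\alpha2u .$$
By (5) and (6),
$$\mathbb Ew=u,\qquad\mathbb E[K_\tau w]=p_\tau,\qquad\mathbb E\langle w,K_\tau w\rangle=\langle u,p_\tau\rangle .$$
Since $K_\tau$ is symmetric and positive definite,
$$0\le\mathbb E\langle w-u,K_\tau(w-u)\rangle=u^\top\mathbb E[K_\tau]u-\langle u,p_\tau\rangle,$$
$$0\le\mathbb E\langle K_\tau w-p_\tau,K_\tau^{-1}(K_\tau w-p_\tau)\rangle=p_\tau^\top\mathbb E[K_\tau^{-1}]p_\tau-\langle u,p_\tau\rangle .$$
As $\tau\to0$, we have $p_\tau\to p:=K(x)u$. By (5), $K_\tau\to K(X_0^v)$ in probability, with spectrum in $[1/2,1/\mu]$. Hence
$$u^\top K(x)u\le u^\top PK(x)\,u,\qquad p^\top K(x)^{-1}p\le p^\top P(K^{-1})(x)\,p .$$
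Since $u$ is arbitrary and $K(x)$ is invertible, Step 1 follows.

*Step 2: two copies of the $P$-chain can be kept close.* Let
$$Q(x,y)=\langle x-y,g(x)-g(y)\rangle-\frac\alpha2\|g(x)-g(y)\|^2 .$$
Co-coercivity gives $\|g(x)-g(y)\|^2\le\langle x-y,g(x)-g(y)\rangle$. Therefore $\frac\mu2\|x-y\|^2\le Q(x,y)\le\|x-y\|^2$.

Let $(Z_n,Z_n')$ be the Markov chain started at $(x,y)$ whose transition law from $(z,z')$ is the law of $(X_0^{g(z)},X_0^{g(z')})$. This kernel is weakly continuous by (5), and each coordinate is a $P$-chain. Because $m=g^{-1}$, identity (6) says that $Q(Z_n,Z_n')$ is a martingale. Thus
$$\sup_n\mathbb E\|Z_n-Z_n'\|^2\le\frac2\mu\|x-y\|^2.\tag{7}$$

*Step 3: every bounded Borel function with $P\phi=\phi$ is constant.* This is analogous to the Liouville property under non-negative Ollivier curvature (Jost et al., 2019).

Let $\nu(z)$ be the variance of $\phi$ under $P(z,\cdot)$. Since $\phi(Z_n)$ is a bounded martingale, $\sum_n\mathbb E\nu(Z_n)<\infty$, and likewise for $Z_n'$. Integrate the inequality
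$$|\phi(z)-\phi(z')|^2\le2|\phi(\cdot)-\phi(z)|^2+2|\phi(\cdot)-\phi(z')|^2$$
against the minimum of $P(z,\cdot)$ and $P(z',\cdot)$. By (3) and (5),
$$|\phi(z)-\phi(z')|^2\le4e^{9\|z-z'\|^2/\mu^2}\big(\nu(z)+\nu(z')\big).$$
Along $(Z_n,Z'_n)$, the exponential factor is tight by (7), and the last factor tends to zero in mean. So $\phi(Z_n)-\phi(Z_n')\to0$ in probability. This difference is bounded and has expectation $\phi(x)-\phi(y)$ for every $n$. Hence $\phi(x)=\phi(y)$.

*Step 4: the Hessian is constant.* By Step 1, $u^\top K(Z_n)u$ is a bounded submartingale for every $u$. By polarization, $K(Z_n)$ converges almost surely to a matrix $K_\infty$.

The function $x\mapsto\mathbb E_xK_\infty=\lim_nP^nK(x)$ is bounded and fixed by $P$. By Step 3 it is a constant matrix $K_*$. The Markov property gives $\mathbb E[K_\infty\mid Z_0,\dots,Z_n]=K_*$ for all $n$. Hence $K_\infty=K_*$ almost surely, from every starting point.

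The two inequalities of Step 1 now give $K(x)\preceq K_*$ and $K(x)^{-1}\preceq K_*^{-1}$. The second is equivalent to $K(x)\succeq K_*$. So $K$ is constant, and $f$ is quadratic.

Finally, let $f$ be analytic and not quadratic. Then $v\mapsto g(m(v))-v$ is analytic by Lemma 1, and we have just shown that it is not identically zero. Its zero set therefore has Lebesgue measure zero. ∎

### A.4 PROOF OF THEOREM 4

If $\ell$ is affine, apply Theorem 1. Conversely, suppose that $g(m(v))=v$ for all $v$.

Let $G=\sup\|\nabla\ell\|$. From $\int g\,d\pi_v=v$ we get $\|v-\lambda m(v)\|\le G$. Given $x$, the continuous map $v\mapsto\lambda x+v-\lambda m(v)$ takes values in the closed ball of radius $G$ about $\lambda x$. By Brouwer's theorem it has a fixed point $v$. At that point $m(v)=x$, and hence $g(x)=v$. Thus $g$ is a bijection with inverse $m$.

Every $f_v$ is coercive and has exactly one stationary point, which must be its global minimizer. So each $x$ minimizes $f_{g(x)}$. This means that $f$ lies above all its tangent planes, and is therefore convex.

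The convex conjugate of $f$ has gradient $m$, which is Lipschitz by Lemma 1. Hence $f$ is strongly convex, and Theorem 1 shows that it is quadratic. Then $\nabla\ell$ is affine and bounded, so it is constant. The analytic case follows as in Appendix A.3. ∎

## B PROOFS OF THEOREMS 2 AND 3

For a sequence of normalized instances $(f_k,\alpha_k)$ with common $d$ and $\mu$, we write $g_k$, $m_k$, $B_k$ and $\omega_k$ for the associated quantities.

### B.1 SMALL BIAS FORCES A SMALL MODULUS

**Lemma 3** *If $B_k\to0$, then $\omega_k\to0$.*

*Proof.* Otherwise, pass to a subsequence on which $\omega_k$ is bounded away from zero. Translations and tilts preserve $B$ and $\omega$. We may therefore assume that $g_k(0)=0$ and that $\|\delta^2_{h_k}g_k(0)\|$ is bounded away from zero for some $\|h_k\|\le1$.

By Arzelà–Ascoli, along a further subsequence, $\alpha_k\to\alpha\in[0,1]$ and $g_k\to g=\nabla f$ locally uniformly. The limit $f\in\mathcal F_{\mu,1}$ is not quadratic. Let $m$ be the mean map of $(f,\alpha)$. We claim that $m_k(v)\to m(v)$ for each $v$.

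First, replacing $f_k$ by $f$ at learning rate $\alpha_k$ changes the stationary mean by $o(1)$. This follows from Lemma 2(b), using $\|g_k(x)-g(x)\|\le2\|x\|$ and the fourth moment bound of Lemma 2(a).

Second, for fixed $f$ the stationary mean is continuous in $\alpha$. At $\alpha>0$, driving two chains by the same noise bounds their stationary $L^2$ distance by $C(|\alpha_k-\alpha|+|\sqrt{\alpha_k}-\sqrt\alpha|)/\alpha$. At $\alpha=0$, note that (4) is the Langevin algorithm with potential $2f_v$ and step $\alpha_k/2$. Its stationary law is within 2-Wasserstein distance $1.65\,\mu^{-1}\sqrt{\alpha_kd/2}$ of the law proportional to $e^{-2f_v}$ (Dalalyan & Karagulyan, 2019, Theorem 1). This proves the claim.

Since $\|g_k(m_k(v))-v\|\le B_k$, we obtain $g(m(v))=v$ for all $v$. This contradicts Appendix A.3. ∎

### B.2 GAUSSIAN APPROXIMATION OF THE BIAS

Fix a smooth, even probability density $\rho$ supported in the unit ball, and let $\rho_r=r^{-d}\rho(\cdot/r)$. Let $A_x$ be the Jacobian of $g*\rho$ at $x$. It is symmetric, with spectrum in $[\mu,1]$. By evenness,
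$$g*\rho-g=\tfrac12\int\delta_h^2g\,\rho(h)\,dh,\qquad\partial_{ij}(g*\rho)=\tfrac12\int\delta_h^2g\,\partial_{ij}\rho(h)\,dh .$$
Both are bounded by $C\omega$. With $E_x(y)=g(y)-g(x)-A_x(y-x)$, it follows that
$$\|A_x-A_y\|\le C\omega\|x-y\|,\qquad\|E_x(y)\|\le C\omega(1+\|y-x\|^2).\tag{8}$$

For symmetric $A$ with spectrum in $[\mu,1]$, define
$$\Sigma(A)=(2A-\alpha A^2)^{-1},\qquad\mathcal L_A\phi(x)=\mathbb E\,\phi\big(x+\Sigma(A)^{1/2}\xi\big)-\phi(x).$$
The spectrum of $\Sigma(A)$ lies in $[1/2,1/\mu]$.

**Lemma 4** *We have $B\le C\omega$. Moreover, for all $x$ and all such matrices $A$,*
$$\big\|A_x\big(m(g(x))-x\big)+\mathcal L_Ag(x)\big\|\le C\omega^2+C\omega\|A-A_x\|.\tag{9}$$

*Proof.* Let $v=g(x)$ and let $p$ be the density of $\pi_v$. The stationary law for the linear drift $A_x(\cdot-x)$ is $\mathcal N(x,\Sigma(A_x))$. Call its density $p'$.

The two drifts differ by $E_x$. By (8) and Lemma 2(b), $\|m(v)-x\|\le C\omega$ and $\mathrm{KL}(p'\|p)\le C\omega^2$. The first bound proves $B\le C\omega$.

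By Cauchy–Schwarz, (3), (8) and Lemma 2(a),
$$\Big\|\int E_x\,(p'-p)\Big\|\le\Big(2\int\|E_x\|^2(p+p')\Big)^{1/2}\mathrm{KL}(p'\|p)^{1/2}\le C\omega^2 .$$
Here $\int E_xp=-A_x(m(v)-x)$ and $\int E_xp'=\mathcal L_{A_x}g(x)$. This proves (9) for $A=A_x$.

For general $A$, write $\mathcal L_Ag=\frac12\int\delta_h^2g\,\varphi_A(h)\,dh$, where $\varphi_A$ is the density of $\mathcal N(0,\Sigma(A))$. By (2), $\|\delta_h^2g\|\le(1+\|h\|)^2\omega$. Differentiating the density in $A$ gives
$$|\varphi_A(h)-\varphi_{A_x}(h)|\le C\|A-A_x\|(1+\|h\|^2)e^{-\mu\|h\|^2/2}.$$
Hence $\|\mathcal L_Ag-\mathcal L_{A_x}g\|\le C\omega\|A-A_x\|$. ∎

In particular, for every $y$,
$$\|\mathcal L_Ag(y)\|\le B+C\omega^2+C\omega\|A-A_y\|.\tag{10}$$

### B.3 FLATNESS AT LARGE SCALES

We use the following classical fact. *If smooth convex functions $u_k$ converge locally uniformly on $\mathbb R^d$ to $u$, and $\det\nabla^2u_k$ converges locally uniformly to a positive constant, then $u$ is a quadratic polynomial.* It combines the weak continuity of Monge–Ampère measures with the Jörgens–Calabi–Pogorelov theorem for Alexandrov solutions (see Figalli, 2017). The change of variables that brings us to this equation is a Lewy-type rotation, as in Warren (2010).

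**Lemma 5** *If $R_k\to\infty$ and $R_k(B_k+\omega_k^{5/3})\to0$, then $\omega_{f_k}(R_k)/R_k\to0$.*

*Proof.* We may assume $0<\omega_k\le1$. Drop the index for now, and put
$$r=\omega^{-1/3},\qquad\hat f=f*\rho*\rho_r,\qquad\hat g=\nabla\hat f,\qquad\hat H=\nabla^2\hat f .$$
By (2), $\|\hat g-g\|\le C\omega r^2\le C$. Placing two derivatives on each of $g*\rho$ and $\rho_r$ gives $\|\nabla^4\hat g\|\le C\omega r^{-2}$. By (8), $\|\hat H(x)-A_y\|\le C\omega r$ whenever $\|x-y\|\le2r$.

Fix $x$ and set $A=\hat H(x)$. The operator $\mathcal L_A$ commutes with convolution, so (10) gives $\|\mathcal L_A\hat g(x)\|\le B+C\omega^2r$. Odd Gaussian moments vanish, so Taylor's formula gives, for each coordinate $i$,
$$\Big|\mathcal L_A\hat g_i(x)-\tfrac12\operatorname{tr}\big(\Sigma(A)\,\partial_i\hat H(x)\big)\Big|\le C\omega r^{-2}.$$
Direct differentiation shows that
$$\partial_i\log\det\big(\hat H^{-1}-\tfrac\alpha2I\big)=-2\operatorname{tr}\big(\Sigma(\hat H)\,\partial_i\hat H\big).$$
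Since $\omega^2r=\omega r^{-2}=\omega^{5/3}$, we conclude that everywhere
$$\big\|\nabla\log\det\big(\hat H^{-1}-\tfrac\alpha2I\big)\big\|\le C(B+\omega^{5/3}).\tag{11}$$

Choose $x_k$ and $\|h_k\|\le1$ with $\|\delta^2_{R_kh_k}g_k(x_k)\|\ge\frac12\omega_{f_k}(R_k)$. Let $F_k(y)$ be $R_k^{-2}\hat f_k(x_k+R_ky)$ minus its tangent plane at $y=0$. Put $u_k=F_k^*-\frac{\alpha_k}4\|\cdot\|^2$, where $F_k^*$ is the convex conjugate. Then $u_k$ and $\nabla u_k$ vanish at the origin, and
$$\nabla^2u_k(p)=\hat H_k\big(x_k+R_k\nabla F_k^*(p)\big)^{-1}-\tfrac{\alpha_k}2I$$
has spectrum in $[1/2,1/\mu]$. By (11), the Lipschitz constant of $\log\det\nabla^2u_k$ is at most $CR_k(B_k+\omega_k^{5/3})$, which tends to zero.

Every subsequence therefore has a further subsequence along which $\alpha_k$ converges and the classical fact applies. Along it, $F_k^*$ converges to a positive definite quadratic form. Hence $\nabla F_k$ converges locally uniformly to a linear map, and
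$$\frac{\omega_{f_k}(R_k)}{2R_k}\le\|\delta_{h_k}^2\nabla F_k(0)\|+\frac C{R_k}\to0 .\qquad∎$$

### B.4 PROOF OF THEOREM 2

It remains to pass from large scales to the scale of the noise. We iterate a smoothing operator, a device from the theory of strong converse inequalities (Ditzian & Ivanov, 1993).

**Lemma 6** *There is $C_0=C_0(d,\mu)$ such that, for $R\ge2$ and $0<r\le1$,*
$$\omega\le C_0\Big(B\log R+\omega^2R+\frac{\omega_f(R)}{R^2}\Big),\qquad\omega_f(r)\le C_0\big(B+\omega^2+r^2\omega\big).$$

*Proof.* Fix $x$. Let $\Gamma$ be convolution with $\mathcal N(0,\Sigma(A_x))$, and let $\phi=\Gamma g-g=\mathcal L_{A_x}g$. For every $N\ge1$,
$$g=\Gamma^Ng-\sum_{n=0}^{N-1}\Gamma^n\phi .$$
By (8) and (10), $\|\phi(y)\|\le B+C\omega^2(1+\|y-x\|)$.

For $n\ge1$, the Gaussian kernel $p_n$ of $\Gamma^n$ satisfies $\int\|z\|^j\|\nabla^2p_n(z)\|\,dz\le Cn^{j/2-1}$ for $j=0,1,2$. On the unit ball about $x$, this gives
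$$\|\nabla^2\Gamma^n\phi\|\le C(B+\omega^2\sqrt n)/n .$$
Also $\partial_{ij}\Gamma^Ng=\frac12\int\delta_z^2g\,\partial_{ij}p_N(z)\,dz$. By (2), therefore, $\|\nabla^2\Gamma^Ng\|\le C\omega_f(\sqrt N)/N$.

Now take second differences at $x$ with $\|h\|\le1$, bounding the term $n=0$ directly. We get
$$\|\delta_h^2g(x)\|\le C(B+\omega^2)+C\|h\|^2\left(\sum_{n=1}^{N-1}\frac{B+\omega^2\sqrt n}n+\frac{\omega_f(\sqrt N)}N\right).$$
The choices $N=\lfloor R^2\rfloor$ and $N=1$ give the two claims. ∎

In normalized form, Theorem 2 states that $\omega/(C\log(e+1/\omega))\le B\le C\omega$. The upper bound is in Lemma 4.

If the lower bound fails for every $C$, there are instances with $\omega_k>0$ and
$$B_k\log(e+1/\omega_k)=o(\omega_k).$$
Since $\omega_k\le2$, we have $B_k\to0$. Lemma 3 then gives $\omega_k\to0$.

Set $R_k=1/(2C_0\omega_k)$. Then $R_k\to\infty$ and $R_k(B_k+\omega_k^{5/3})\to0$. By Lemma 5, $\omega_{f_k}(R_k)/R_k^2=o(1/R_k)=o(\omega_k)$. Also $B_k\log R_k=o(\omega_k)$. Lemma 6 now gives
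$$\omega_k\le\tfrac12\omega_k+o(\omega_k),$$
a contradiction. ∎

### B.5 PROOF OF THEOREM 3

Suppose that the claim fails for a non-quadratic $f\in\mathcal F_{\mu,L}$. Since $\alpha\sigma^2=Ls^2$, there are hyperparameters with radii $s_k$ whose normalized instances satisfy
$$B_k=o\big(\min\{s_k,1/s_k\}\big),\qquad\omega_{f_k}(r)=\frac{\omega_f(rs_k)}{Ls_k}.$$
The function $t^{2/3}\log(e+1/t)$ is bounded on $(0,2]$. Theorem 2 therefore gives $\omega_k^{5/3}+\omega_k^2\le CB_k\to0$. Pass to a subsequence on which $s_k$ converges in $[0,\infty]$.

If the limit is positive and finite, then $\omega_k=\omega_f(s_k)/(Ls_k)$ is bounded away from zero. This is a contradiction.

If $s_k\to0$, apply Lemma 5 with $R_k=1/s_k$. It gives $\omega_f(1)/L=\omega_{f_k}(R_k)/R_k\to0$, contradicting $\omega_f(1)>0$.

If $s_k\to\infty$, apply the second bound of Lemma 6 with $r=1/s_k$. It gives $\omega_f(1)/(Ls_k)=o(1/s_k)$, again contradicting $\omega_f(1)>0$. ∎

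## C PROOF OF PROPOSITION 5

We use the normalization (4), so $\mu<1$. Put $a=(1+\mu)/2$ and $f=\frac a2\|x\|^2+\tau\psi$. This function lies in $\mathcal F_{\mu,1}$ once $\tau\sup\|\nabla^2\psi\|$ is small. Note that $\Sigma(aI)=\eta I$ for some $\eta\in[1/2,1/\mu]$. For each sequence we prove one inequality, and Theorem 2 supplies the other.

**First sequence** Take $\psi=\cos x_1$ and let $\tau\to0$. Then $\omega=2(1-\cos1)\tau$ and $\|A_x-aI\|\le\tau$. Moreover,
$$\mathcal L_{aI}g(x)=\tau(1-e^{-\eta/2})\sin(x_1)\,e_1 .$$
Applying (9) at $x_1=\pi/2$ gives $B\ge(1-e^{-1/4})\tau-C\tau^2$. Hence $B\ge\omega/C$ for small $\tau$.

**Second sequence** We adapt the classical example of a function with bounded Laplacian and unbounded Hessian. Let $p(x)=x_1^3-3x_1x_2^2$, which is harmonic. Let $\chi$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two. For $J\to\infty$, put
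$$\psi=\sum_{j=1}^J\psi_j,\qquad\psi_j(x)=p(x)\chi(2^{-j}x),\qquad\tau=4^{-J}.$$
By homogeneity, $\|\nabla^k\psi_j\|\le C2^{j(3-k)}$ for $k\le5$. Therefore
$$\|\nabla^2\psi\|\le C2^J,\qquad\|\nabla^3\psi\|\le CJ,\qquad\|\nabla^5\psi\|\le C .$$
So $f\in\mathcal F_{\mu,1}$ for large $J$, and $\|A_x-aI\|\le C2^{-J}$. On the unit ball $\psi=Jp$, and $\delta^2_{e_1}\nabla p(0)=6e_1$. Hence $6J\tau\le\omega\le CJ\tau$.

The Laplacian $\Delta\nabla\psi_j$ is bounded by $C$ and supported in the annulus $2^j\le\|x\|\le2^{j+1}$. Each point lies in at most two of these annuli, so $\|\Delta\nabla\psi\|\le C$. Taylor's formula gives
$$\|\mathcal L_{aI}g\|\le\tfrac{\eta\tau}2\sup\|\Delta\nabla\psi\|+C\tau\sup\|\nabla^5\psi\|\le C\tau .$$
By (9),
$$\mu B\le C\tau+C\omega^2+C\omega2^{-J}\le C\tau\le C\omega/J .$$
Since $\log(e+1/\omega)\le CJ$, this proves $B\le C\omega/\log(e+1/\omega)$. ∎
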